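# Bayesian Learning of Quasi-Periodically Driven Dynamics: Inconsistency in Closed Loop and a Divergence Correction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chance-constrained control barrier methods treat the output of matrix variate Gaussian process (MVGP) regression as the posterior law of the dynamics. We show that on trajectory data this law can concentrate on the wrong system, even when the prior and the noise model are exact. We study systems with unknown parameters and an unknown disturbance that depends on $d\ge2$ uniformly rotating phases, for a class of smooth stationary priors and almost every rotation velocity. For a stable linear loop with unknown matrix, the regression converges to an explicit matrix with purely imaginary spectrum, so all damping is lost. We also find the limit for contracting nonlinear loops with $d\ge3$, a sufficiently smooth Matérn prior and nondegenerate features. In both cases, adding a computable multiple of the model's divergence to the log-likelihood restores consistency, with no probing input and no change of covariance. In the linear case, a refinement makes the usual Gaussian chance constraints asymptotically exact at test points off the steady-state data. Finally, we show that inconsistency also occurs for fully actuated systems with a radial basis prior on the drift and the gain, under slow proportional tracking.

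**Index Terms:** Gaussian process, learning for dynamics and control, closed-loop identification, control barrier function, chance constraints

## I. Introduction

A system that learns its dynamics during operation must also know how far to trust what it has learned. Dhiman, Khojasteh, Franceschetti and Atanasov [1] give a Bayesian answer. They place an MVGP prior on the drift and input gain and regress noisy derivatives on exact states and inputs. They then require the control barrier condition (CBC) to hold with probability $p$ under the resulting Gaussian law. For relative degree one, this is the second order cone constraint
$$
\text{mean of CBC}-c(p)\cdot\text{standard deviation of CBC}\ \ge\ \zeta, \tag{1}
$$
where $c(p)$ is the standard normal quantile and $\zeta$ is a margin.

The regression formula [1, Prop. 3] is Bayes' rule when the training points are fixed, or are chosen from earlier noisy measurements alone. The states on a trajectory are of neither kind, because the unknown dynamics generate them. Under feedback, the inputs inherit this dependence. One might expect the effect to fade once a smooth system has revisited a compact set many times, or at worst to leave some parameters uncertain. We prove that the regression can instead become certain of a wrong model, and we identify the term it omits.

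Our setting is a plant with unknown parameters and an unknown disturbance that depends on $d$ rotating phases, such as the torque ripple of several shafts. The prior on the disturbance is smooth and stationary, and the rotation velocity lies outside a null set. We make the following **contributions**. First, we compute the limit of the regression under a fixed feedback (Proposition 1). This covers stable linear loops with $d\ge2$, and contracting nonlinear loops with $d\ge3$, a smooth Matérn prior and nondegenerate features. Second, we give a closed-form divergence correction that is consistent in both cases (Proposition 2). Third, in the linear case we refine it so that (1) has asymptotically exact level $p$ at test points off the steady-state data (Proposition 3). Finally, we show that the failure extends to the nonparametric radial basis prior used in [1] under slow tracking (Proposition 4), and give an example in which the uncorrected safety filter drives the state out of the safe set (Proposition 5). All results are asymptotic in the number of samples.

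## II. Related Work

Bayesian error bounds for Gaussian process (GP) regression [2], [3], and their use with trajectory data [1], [4], rest on Gaussian conditioning. Frequentist methods [5], [6] assume instead that the dynamics have finite norm in the reproducing kernel Hilbert space (RKHS). Our results do not affect those methods, since samples of an infinite-dimensional GP almost surely lie outside its RKHS. Umlauft and Hirche [7] note that closed-loop data need not separate the drift from the gain. In our setting the regression does separate them, incorrectly.

Bias caused by feedback is classical in econometrics [8] and system identification [9]. A recent GP treatment [10] handles it with external excitation. Least squares with approximate derivatives is also known to be biased for continuous-time models driven by white noise [11]. In these works the disturbance keeps supplying new randomness. Here it is one smooth function on a compact set, and there is no process noise.

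The closest statistical results concern spatial confounding [12]. In particular, Bolin and Wallin [13] show that in a misspecified regression a coefficient tends to zero when its covariate lies outside the RKHS and the true mean lies inside. The same mechanism underlies Proposition 4. In our problem the prior is correct, and the closed loop creates the rough covariate.

For a continuously observed diffusion, a Gaussian prior on the drift is conjugate [14]. Half the divergence of the drift is the familiar difference between the Itô and Stratonovich forms of that likelihood, and it appears in the Onsager–Machlup function [15]. Our linear limit is Nelson's current velocity [16] of an associated diffusion. To our knowledge, it has not been shown before that these terms govern GP regression for a smooth ordinary differential equation.

## III. Problem Statement

Consider a control-affine system with state $x=(z,y)\in\mathbb T^d\times\mathbb R^n$, where $\mathbb T^d=\mathbb R^d/2\pi\mathbb Z^d$, and a deterministic initial state:
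$$
\dot z=v,\qquad \dot y=b_0(x,u)+\Theta\,\varphi(x,u)+w(z). \tag{2}
$$
The velocity $v$, the nominal term $b_0$ and the feature vector $\varphi$ are known, and $b_0,\varphi$ are affine in $u$. The matrix $\Theta$ and the function $w$ are unknown.

### A. Notation

The matrix Gaussian law with mean $M$ and covariance $B\otimes A$ is $\mathcal{MN}(M,A,B)$. A bar denotes the average over $\mathbb T^d$. The trace and Frobenius norms are $\|\cdot\|_1$ and $\|\cdot\|_F$. We use $O_P$ and $o_P$ for stochastic orders and $\Rightarrow$ for convergence in law. Convergence in law is *mixing* if it holds jointly with any fixed random variable, with a limit independent of that variable.

### B. Prior and Closed Loop

Let $\Theta\sim\mathcal{MN}(\Theta_0,A,B)$ with $A,B\succ0$. Let $w$ be an independent centered GP with covariance $\kappa(z-z')A$, where
$$
\kappa(z)=\sum_{\xi\in\mathbb Z^d}S_\xi e^{i\xi\cdot z}.
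$$
This is an MVGP prior for $\dot y$ in the sense of [1].

**Assumption 1.** We have $d\ge2$ and $S_\xi=S(|\xi|)$, where $S$ is continuous, positive and nonincreasing, and $S(r)=O(r^{-\gamma})$ for some $\gamma>2d$.

This includes the periodized radial basis kernel and the Matérn spectrum $S(r)=S_0(1+\ell^2r^2)^{-\nu-d/2}$ with $\nu>d/2$.

Data are collected under a fixed continuous-time feedback $u=\pi(x)$. Write $\psi(x)=\varphi(x,\pi(x))$, and write the closed loop as $\dot y=b(z,y)+w(z)$.

**Assumption 2.** One of the following holds.

- **(L)** We have $\psi=y$ and $b=Dy$, where $D=\Theta$ is Hurwitz.
- **(N)** The maps $b,\psi$ are smooth, and $\partial_yb,\partial_y\psi$ are bounded together with all their derivatives. There are $Q_0\succ0$ and $\lambda>0$ with $Q_0\partial_yb+\partial_yb^\top Q_0\preceq-2\lambda Q_0$ everywhere. Moreover $d\ge3$, and $S$ is Matérn with $\nu>\max\{5,d/2\}$.

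Case (L) covers an unknown gain $g$ in $\dot y=D_0y+gu+w$ under $u=Ky$ with $K$ invertible. Take $D=D_0+gK$, $\varphi=K^{-1}u$ and $b_0=D_0(y-\varphi)$.

Unless stated otherwise, we fix $\Theta$ and take probabilities over $w$ and the measurement noise. By dominated convergence, the conclusions also hold under the prior, on the open set of $\Theta$ that satisfy Assumption 2.

By contraction, $\dot y=b(z+vt,y)+w(z+vt)$ has exactly one solution bounded on $\mathbb R$. Denote its value at $t=0$ by $Y(z)$. Every trajectory approaches $Y(z(t))$ exponentially. Let $\Phi(z,t)$ be the transition matrix from time $-t$ to $0$ of the linearization along this solution. It decays exponentially in $t$. Define
$$
J(z)=\partial_y\psi(z,Y(z)),\qquad \Gamma(z)=\int_0^\infty\Phi(z,t)A\Phi(z,t)^\top dt,\qquad P_\infty=\overline{J\Gamma J^\top}.
$$
The features are *nondegenerate* if $P_\infty\succ0$. In case (L) this always holds, since $J=I$ and $P_\infty=\Gamma$ solves
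$$
D\Gamma+\Gamma D^\top+A=0. \tag{3}
$$
In case (N) it holds unless a nonzero linear combination of the features has zero $y$-gradient on the whole graph of $Y$.

### C. Regression with Trajectory Data

At times $t_k=k\tau$, $k=1,\dots,N$, we observe the state and input exactly. We observe $\dot y(t_k)$ with independent noise $\varepsilon_k\sim\mathcal N(0,\sigma^2A)$, where $\sigma>0$. This is the observation model of [1]. Subtracting $b_0$ gives
$$
r_k=\Theta\psi_k+w(z_k)+\varepsilon_k,\qquad \psi_k=\psi(z_k,y_k).
$$
Let $R$ be the inverse of $[\kappa(z_k-z_l)]_{k,l}+\sigma^2I$. For vector sequences put
$$
\langle f,f'\rangle=\sum_{k,l\le N}R_{kl}f_kf_l'^\top,\qquad \|f\|_R^2=\operatorname{tr}\langle f,f\rangle .
$$
A function on $\mathbb T^d$ is identified with its samples in these expressions.

Gaussian conditioning with the training points treated as fixed, as in [1, Prop. 3], assigns to $\Theta$ the law $\mathcal{MN}(\hat\Theta_N,A,P_N^{-1})$, where
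$$
P_N=B^{-1}+\langle\psi,\psi\rangle,\qquad \hat\Theta_N=\big(\Theta_0B^{-1}+\langle r,\psi\rangle\big)P_N^{-1}.
$$
Hence
$$
\hat\Theta_N-\Theta=\big(U_N+(\Theta_0-\Theta)B^{-1}\big)P_N^{-1},\qquad U_N=\langle w+\varepsilon,\psi\rangle. \tag{4}
$$

For a test phase $z$ and a test feature vector $\varphi$, put
$$
a=R\,[\kappa(z-z_k)]_k,\qquad s_0^2=\kappa(0)-a^\top R^{-1}a,\qquad \Delta_N=\varphi-\sum_k a_k\psi_k .
$$
The prediction of $\Theta\varphi+w(z)$ is $\mathcal N(\mu_N,s_N^2A)$, with
$$
\mu_N=\hat\Theta_N\Delta_N+\sum_ka_kr_k,\qquad s_N^2=s_0^2+\Delta_N^\top P_N^{-1}\Delta_N. \tag{5}
$$
Its error is
$$
\mu_N-\Theta\varphi-w(z)=(\hat\Theta_N-\Theta)\Delta_N+\Big[\sum_ka_k\big(w(z_k)+\varepsilon_k\big)-w(z)\Big]. \tag{6}
$$
The bracket has law $\mathcal N(0,s_0^2A)$, because the $z_k$ are deterministic.

**Problem 1.** Find the limit of the regression as $N\to\infty$.

**Problem 2.** Modify the regression so that it is consistent and (1) has its nominal level, while keeping the Gaussian form and the covariance.

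## IV. Limit of the Regression in Closed Loop

Define
$$
\rho_N(r)=\frac{NS(r)}{NS(r)+\sigma^2},\qquad \rho_\xi=\rho_N(|\xi|),\qquad T_N=\frac{2\pi}{|v|}\int_{\mathbb R^{d-1}}\rho_N(|\eta|)\,d\eta. \tag{7}
$$
The weight $\rho_\xi$ measures how well $N$ samples resolve the frequency $\xi$. The number $T_N$ has units of time, involves only known quantities, and tends to infinity. It has order $N^{(d-1)/(2\nu+d)}$ for Matérn kernels and $(\log N)^{(d-1)/2}$ for the radial basis kernel.

Let $\mathcal H$ be the RKHS of $\kappa$. Its complexification has the orthonormal basis $\sqrt{S_\xi}\,e^{i\xi\cdot z}$. Let $\mathsf E:\mathcal H\to\mathbb R^N$ be evaluation at $z_1,\dots,z_N$, and put $\Pi=\mathsf E^*R\mathsf E$, so that $0\preceq\Pi\preceq I$. Let $\rho$ be the diagonal operator with entries $\rho_\xi$.

**Lemma 1.** Under Assumption 1, for almost every $v$, the sequence $(z_k)$ is equidistributed, $\|\Pi-\rho\|_1\to0$, and
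$$
\sup_zs_0^2=O(N^{d/\gamma-1})=o(1/T_N).
$$

*Proof.* See Appendix A. ∎

From now on $v$ is such a velocity. The mode $\xi$ drives the plant at the temporal frequency $v\cdot\xi$. The next lemma says that the resolved modes fill the frequency axis uniformly.

**Lemma 2.** Let $f$ be continuous with $|f(\omega)|\le C/(1+\omega^2)$. Then
$$
\frac1{T_N}\sum_\xi\rho_\xi f(v\cdot\xi)\to\frac1{2\pi}\int_{\mathbb R}f(\omega)\,d\omega .
$$
The limit is unchanged if $f$ is replaced on the left by functions $f_N$ that obey the same bound and converge uniformly to $f$. If $\int f=0$, then also $\sum_\xi\rho_\xi^2f(v\cdot\xi)=o(T_N)$.

*Proof.* See Appendix B. ∎

**Lemma 3.** Under Assumptions 1 and 2, in probability,
$$
\frac{P_N}{T_N}\to P_\infty,\qquad \frac{U_N}{T_N}\to\frac12A\bar J^\top,\qquad \sum_ka_k\psi_k-\psi(z,Y(z))\to0 .
$$
In the last limit, the test phase $z$ may depend deterministically on $N$.

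*Proof.* See Appendix C for case (L) and Appendix D for case (N). ∎

We can now answer Problem 1.

**Proposition 1.** Let Assumptions 1 and 2 hold, and let $v$ be as in Lemma 1. On the event $P_\infty\succ0$, we have $P_N^{-1}=O_P(1/T_N)$ and, in probability,
$$
\hat\Theta_N\to\Theta_\infty:=\Theta+\tfrac12A\bar J^\top P_\infty^{-1}. \tag{8}
$$
For fixed $\varphi$ and deterministic test phases, $s_N^2=O_P(1/T_N)$ and
$$
\mu_N-\Theta\varphi-w(z)=(\Theta_\infty-\Theta)\big(\varphi-\psi(z,Y(z))\big)+o_P(1). \tag{9}
$$
In case (L), the limit is $D_\infty=D+\frac12A\Gamma^{-1}$, and all its eigenvalues lie on the imaginary axis.

*Proof.* Insert Lemmas 1 and 3 in (4)–(6). In case (L), equation (3) gives $D_\infty\Gamma+\Gamma D_\infty^\top=0$. Thus $\Gamma^{-1/2}D_\infty\Gamma^{1/2}$ is skew-symmetric. ∎

In case (L), the limit does not depend on the spectrum $S$, the noise level or the sampling period. In both cases the error has a definite sign. On the graph of $Y$, the mean divergence of $(\Theta_\infty-\Theta)\psi$ is $\frac12\operatorname{tr}(A\bar J^\top P_\infty^{-1}\bar J)$, which is positive unless $\bar J=0$. The regression therefore underestimates the contraction of the loop.

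## V. Divergence Correction and Probabilistic Safety Constraints

Lemma 2 suggests an interpretation. After weighting by $R$, the disturbance resembles white noise observed for a time $T_N$. The regression pairs this noise with the state symmetrically in time, as a Stratonovich integral does, whereas the likelihood of a diffusion uses the Itô integral. This motivates the following correction. The proofs do not use the analogy.

### A. Consistency

Multiply the joint Gaussian law of $(\Theta,w)$ produced by the regression by
$$
\exp\Big(-\frac{T_N}{2N}\sum_{k=1}^N\operatorname{div}_y(\Theta\psi)(z_k,y_k)\Big) \tag{10}
$$
and normalize. The exponent is linear in $\Theta$. So the law stays Gaussian with the same covariance, and completing the square gives the mean
$$
\tilde\Theta_N=\hat\Theta_N-\frac{T_N}2A J_N^\top P_N^{-1},\qquad J_N=\frac1N\sum_{k=1}^N\partial_y\psi(z_k,y_k). \tag{11}
$$
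The conditional law of $w$ given $\Theta$ is unchanged. Predictions are therefore given by (5) with $\tilde\Theta_N$ in place of $\hat\Theta_N$, and (1) remains a second order cone constraint.

**Proposition 2.** Under the hypotheses of Proposition 1, on the event $P_\infty\succ0$, we have $\tilde\Theta_N\to\Theta$ in probability. For fixed $\varphi$ and deterministic test phases, the error of the corrected prediction tends to zero in probability.

*Proof.* By equidistribution and the decay of $y_k-Y(z_k)$, we have $J_N\to\bar J$. By Lemma 3, the term subtracted in (11) converges to $\Theta_\infty-\Theta$. Identity (6) also holds for $\tilde\Theta_N$, and gives the second claim. ∎

### B. Exact Risk Level for Linear Loops

To obtain the nominal risk level, the bias must be removed to within a vanishing fraction of a standard deviation. In case (L), define for Hurwitz $D'$
$$
m_N(D')=-A\sum_\xi\rho_\xi\Big[D'\big(D'^2+(v\cdot\xi)^2I\big)^{-1}\Big]^\top. \tag{12}
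$$

**Lemma 4.** Under Assumptions 1 and 2(L),
$$
T_N^{-1/2}\big(U_N-m_N(D)\big)\Rightarrow\mathcal{MN}(0,A,\Gamma),
$$
and the convergence is mixing.

*Proof.* See Appendix C. ∎

Starting from $\tilde\Theta_N$, iterate the map
$$
\Psi_N(D')=\hat\Theta_N-m_N(D')P_N^{-1}.
$$
If the iterates remain Hurwitz and converge, let $D_N^\sharp$ be their limit. Otherwise put $D_N^\sharp=\tilde\Theta_N$. Let $\mu_N^\sharp$ be the mean in (5) with $D_N^\sharp$ in place of $\hat\Theta_N$.

**Proposition 3.** Let Assumptions 1 and 2(L) hold, and let $v$ be as in Lemma 1. Then
$$
(D_N^\sharp-D)P_N^{1/2}\Rightarrow\mathcal{MN}(0,A,I). \tag{13}
$$
Fix $z$. Let the test features $\varphi_N$ depend on the data in any way, and suppose that they converge in probability to a limit that almost surely differs from $Y(z)$. Then
$$
\frac{\mu_N^\sharp-D\varphi_N-w(z)}{s_N}\Rightarrow\mathcal N(0,A). \tag{14}
$$

*Proof.* For every complex Hurwitz matrix $D'$,
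$$
-D'(D'^2+\omega^2I)^{-1}=\int_0^\infty e^{D't}\cos(\omega t)\,dt .
$$
By Fourier inversion, its integral over $\omega$ is $\pi I$. Lemma 2 now shows that the holomorphic maps $m_N/T_N$ are locally uniformly bounded and converge to the constant $A/2$. By Montel's theorem, their derivatives tend to zero locally uniformly.

Fix a small closed ball of Hurwitz matrices centered at $D$. On this ball, $\Psi_N$ has Lipschitz constant $o_P(1)$. By (4) and Lemma 4,
$$
\Psi_N(D)-D=\big(U_N-m_N(D)\big)P_N^{-1}+O_P(1/T_N)=O_P(T_N^{-1/2}).
$$
So, with probability tending to one, $\Psi_N$ is a contraction of the ball into itself, and the ball contains $\tilde\Theta_N$. The fixed point satisfies
$$
D_N^\sharp-D=\Psi_N(D)-D+o_P(T_N^{-1/2}).
$$
Lemmas 3 and 4 give (13), with mixing convergence.

By Lemma 3, $\Delta_N$ has a nonzero limit in probability. Thus $s_0/s_N\to0$ by Lemma 1. By (6), the left side of (14) equals
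$$
(D_N^\sharp-D)P_N^{1/2}\,\frac{P_N^{-1/2}\Delta_N}{|P_N^{-1/2}\Delta_N|}+o_P(1).
$$
The unit vector converges in probability, so mixing gives (14). ∎

Consider a barrier $h$ of relative degree one and a fixed state with $\nabla_yh\ne0$. The unknown part of the CBC is $\nabla_yh^\top(D\varphi+w)$. For inputs whose features are as in Proposition 3, (14) shows that the true CBC exceeds the corrected left side of (1) with probability tending to exactly $p$. This answers Problem 2 in case (L) at such test points, with the multiplier and variance of [1].

**Remark 1.** The correction uses the prior's description of $w$ at high frequencies. We make no claim for it when $w$ is not drawn from the prior.

## VI. Extension of the Inconsistency to a Nonparametric Prior

The failure does not depend on the phase variables or on the parametric part of (2). Consider
$$
\dot x=F(x)\underline u,\qquad F=[f\ \ g],\qquad \underline u=(1,u),\qquad x,u\in\mathbb R^n.
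$$
Give $F$ the prior used in the simulations of [1], with covariance $\kappa(x,x')B\otimes A$, where $A,B\succ0$ and $\kappa(x,x')=e^{-|x-x'|^2/2\ell^2}$. In this section $\mathcal H$ is the RKHS of this kernel, and the entries of the prior mean $M_0$ lie in $\mathcal H$. The derivative measurements have independent $\mathcal N(0,\sigma^2A)$ noise. Let $M_N$ and $B_N\otimes A$ be the mean and covariance from [1, Prop. 3].

**Proposition 4.** Fix $V\in\mathcal H^n$. For almost every $F$ the following holds. Let $(x_k,u_k)$ be any sequence that does not depend on the measurement noise. Suppose that the inputs are bounded, every point of some nonempty open set is a limit point of $(x_k)$, and
$$
\sum_k|F(x_k)\underline u_k-V(x_k)|^2<\infty .
$$
Then for every $x\in\mathbb R^n$, we have $B_N(x,x)\to0$, and $M_N(x)\to[V(x)\ \ 0]$ in mean square.

*Proof.* See Appendix E. ∎

Thus, if the controller makes the system follow $V$ this accurately, the regression concludes that the input has no effect anywhere.

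**Remark 2.** Sampled proportional control satisfies the hypotheses with $V=0$. Hold $u_k=x_k^{\rm ref}-x_k$ for a period $\tau\in(0,1)$. Let the reference stay in the unit ball, have square-summable increments, and accumulate at every point of that ball. Steps of length at most $1/k$ allow this.

For $F=[0\ \ I]$, the sampled map is a contraction that sends the ball of radius $2$ into its interior. This persists, uniformly in the reference, when $F$ is sufficiently $C^1$-close to $[0\ \ I]$ on the ball of radius $3$. The fixed point solves $x^*=x^{\rm ref}+g(x^*)^{-1}f(x^*)$. It is Lipschitz in $x^{\rm ref}$, and its range contains the ball of radius $1/2$. The distance $e_k=|x_k-x^*(x_k^{\rm ref})|$ obeys
$$
e_{k+1}\le\theta e_k+C|x_{k+1}^{\rm ref}-x_k^{\rm ref}|
$$
with $\theta<1$, and $|F(x_k)\underline u_k|\le Ce_k$. Hence $(e_k)$ is square-summable and the hypotheses hold. The closeness event has positive prior probability, because $\mathcal H$ is dense in $C^1$ of the ball. Its probability is near one if $M_0$ is close enough to $[0\ \ I]$ there and $A$ is small.

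## VII. Special Case: A Safety Filter with an Unknown Gain

We return to (2) and consider the scalar plant
$$
\dot y=-y+gu+w(z),\qquad y(0)=0,\qquad |u|\le8,
$$
with $A=1$ and $g\sim\mathcal N(1,B)$. The barrier is $h=2-y$, and
$$
\mathrm{CBC}=\dot h+h=2-w(z)-gu .
$$
Let $\mathcal E=\{g\ge\frac12,\ \|w\|_\infty\le1\}$. Scaling down $B$ and $S$ makes its prior probability as close to one as desired. On $\mathcal E$, the input $u=0$ satisfies $\mathrm{CBC}\ge1$ everywhere.

The first $N$ samples are collected under $u=-y$. From time $t_{N+1}$ onward, an operator commands $u=8$. At each sampling time, the filter applies and holds the nearest input that satisfies (1) with a multiplier $c_N$. The uncorrected regression continues to be updated.

**Proposition 5.** Let Assumption 1 hold, and let $v$ be as in Lemma 1. Let $0\le\zeta<8$ and $0\le c_N=o(T_N^{1/2})$. On $\mathcal E$, the estimate of $g$ converges in probability to $-1$. Conditionally on $\mathcal E$, with probability tending to one, the filter accepts the command at every sampling time in $[t_{N+1},t_{N+1}+2]$, and the state leaves the safe set during that interval.

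*Proof.* This is case (L) with $D=-1-g$ and $\varphi=-u$. Proposition 1 gives $D_\infty=0$, so the estimate of $g$ tends to $-1$. On $\mathcal E$ we have $(1+g)|Y|\le1$. By (9), the predicted CBC at $u=8$ is
$$
2-w-8g+(1+g)(8+Y)+o_P(1)\ \ge\ 8+o_P(1)
$$
at each of the finitely many sampling phases in the interval. These predictions have joint covariance $O_P(1/T_N)$. Finitely many further observations at these points, each $O_P(1)$, change their means by $o_P(1)$ and do not increase their variances. By induction over the sampling times, $u=8$ satisfies (1) at all of them with probability tending to one.

On $\mathcal E$ we have $|y(t_{N+1})|\le2/3$, and $\dot y\ge3-y$ under $u=8$. Therefore $y(t_{N+1}+2)\ge3-\frac{11}3e^{-2}>2$. ∎

The proposition covers every fixed risk level and, for Matérn kernels, every polylogarithmic multiplier. The true CBC is at most $-1$ at the sampling instants themselves, so the failure is not an intersample effect. By Proposition 2, the corrected filter rejects the command at $t_{N+1}$ with conditional probability tending to one.

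## VIII. Conclusion

On trajectory data, MVGP regression with a correct prior need not approximate the posterior. For the quasi-periodically driven loops of Assumptions 1 and 2 with nondegenerate features, we computed its limit and showed that a half-divergence term restores consistency. For linear loops, a refinement also restores the nominal risk level at test points off the steady-state data. We have not proved calibration for nonlinear loops or a correction for the nonparametric prior of Section VI. These questions, finite-sample bounds and barriers of higher relative degree remain open.

## Appendix A: Proof of Lemma 1

We have $I-\Pi=(I+\sigma^{-2}\mathsf E^*\mathsf E)^{-1}$. Separating the diagonal of $\mathsf E^*\mathsf E$ gives
$$
I-\Pi=(I-\rho)^{1/2}(I+X)^{-1}(I-\rho)^{1/2}, \tag{15}
$$
where $X_{\xi\xi}=0$ and, for $\xi\ne\eta$,
$$
X_{\xi\eta}=\sqrt{\rho_\xi\rho_\eta}\;\frac1N\sum_{k=1}^Ne^{i(\eta-\xi)\cdot z_k}.
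$$
The average has modulus at most $\min\{1,\pi/(N\delta_{\xi\eta})\}$, where $\delta_{\xi\eta}$ is the distance from $\tau v\cdot(\eta-\xi)$ to $2\pi\mathbb Z$. If $\tau v$ is uniform on $\mathbb T^d$, this bound has mean $O(N^{-1}\log N)$. Since $\gamma>2d$, we also have $\sum_\xi\sqrt{\rho_\xi}=O(N^{d/\gamma})$.

The bound on the average decreases in $N$, while each $\rho_\xi$ increases. Therefore the mean over $\tau v$ of
$$
\max_{2^j\le N<2^{j+1}}\ \sum_{\xi,\eta}|X_{\xi\eta}|
$$
is $O(j\,2^{j(2d/\gamma-1)})$. This is summable in $j$, so $\|X\|_1\to0$ for almost every $v$. By (15), $\|\Pi-\rho\|_1\to0$. For almost every $v$ we also have $\tau v\cdot\xi\notin2\pi\mathbb Z$ for all $\xi\ne0$, which gives equidistribution.

Finally, $s_0^2$ is the quadratic form of $I-\Pi$ at $\kappa(\cdot-z)$, whose coefficients have modulus $\sqrt{S_\xi}$. For large $N$, (15) gives
$$
s_0^2\le2\sum_\xi S_\xi(1-\rho_\xi)=\frac{2\sigma^2}N\sum_\xi\rho_\xi=O(N^{d/\gamma-1}).
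$$
Since $T_N=O(N^{(d-1)/\gamma})$, this is $o(1/T_N)$. ∎

## Appendix B: Proof of Lemma 2

Write $\xi=(\xi',\xi_d)$ and $v=(v',v_d)$. By equidistribution, $v_d\ne0$ and $v_1/v_d$ is irrational. For fixed $\xi'$, only boundedly many $\xi_d$ place $v\cdot\xi$ in a given unit interval $\mathcal I$. Hence
$$
\#\{\xi:|\xi|\le r,\ v\cdot\xi\in\mathcal I\}\le C(1+r)^{d-1}, \tag{16}
$$
uniformly in $\mathcal I$. Let $\beta$ be the volume of the unit ball in $\mathbb R^{d-1}$. We claim that
$$
\Lambda(r):=\sum_{|\xi|\le r}f(v\cdot\xi)=\frac{\beta r^{d-1}}{|v|}\int f+o(r^{d-1}). \tag{17}
$$
By (16) and the decay of $f$, it suffices to treat compactly supported $f$. The contributing $\xi$ then lie within a bounded distance of $(\xi',-v'\cdot\xi'/v_d)$. Thus
$$
\Lambda(r)=\sum_{\xi'\in r\mathcal K}\tilde f(v'\cdot\xi')+O(r^{d-2}),\qquad \tilde f(t)=\sum_{j\in\mathbb Z}f(t+jv_d).
$$
Here $\mathcal K=\{\eta:|\eta|^2+(v'\cdot\eta/v_d)^2\le1\}$ has volume $\beta|v_d|/|v|$. The function $\tilde f$ is continuous and periodic, with mean $|v_d|^{-1}\int f$. Averages of an irrational rotation converge uniformly in the starting point. Summing first over $\xi_1$ therefore proves (17).

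For $0<t<\rho_N(0)$, let $r_N(t)=\max\{r:\rho_N(r)\ge t\}$. For $j=1,2$,
$$
\sum_\xi\rho_\xi^jf(v\cdot\xi)=\int_0^{\rho_N(0)}\Lambda(r_N(t))\,jt^{j-1}dt,\qquad \frac{T_N}{2\pi}=\frac\beta{|v|}\int_0^{\rho_N(0)}r_N(t)^{d-1}dt .
$$
For every $\epsilon>0$, the error in (17) is at most $\epsilon r^{d-1}+C_\epsilon$. Since $T_N\to\infty$, both assertions for fixed $f$ follow.

The same representation and (16) give $\sum_{v\cdot\xi\in\mathcal I}\rho_\xi\le CT_N$. Replacing $f$ by $f_N$ thus changes the first sum by at most
$$
CT_N\sum_{j\in\mathbb Z}\min\big\{\|f_N-f\|_\infty,\ (1+j^2)^{-1}\big\}=o(T_N).\qquad∎
$$

## Appendix C: Proof of Lemma 4 and of Lemma 3 in Case (L)

Here and in Appendix D we take $A=I$, by the change of variables $y\mapsto A^{-1/2}y$. We use the following standard facts.

1. For any sequence, $\|f\|_R\le\sigma^{-1}\|f\|_{\ell^2}$. For a function with components in $\mathcal H$, $\|f\|_R\le\|f\|_{\mathcal H}$.
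2. The squared norm of the functional $f\mapsto f(z)-\sum_k a_kf(z_k)$ on $\mathcal H$ is $s_0^2-\sigma^2|a|^2$. In particular, $|a|\le s_0/\sigma$.
3. The coordinates of $w$ in a real orthonormal basis of $\mathcal H^n$ are independent standard normal variables. The quadratic form of a finite-rank operator $Q$ in such variables has mean $\operatorname{tr}Q$ and variance $\|Q\|_F^2+\operatorname{tr}Q^2$.

We compute traces in the complex Fourier basis, and let $\Pi$ and $\rho$ act on each component.

*The transient.* We have $y_k-Y(z_k)=e^{Dt_k}e_0$ with $e_0=O_P(1)$. This sequence is a combination, with $O_P(1)$ coefficients, of $n$ deterministic square-summable sequences. Its $R$-norm is therefore $O_P(1)$. Each row of $w+\varepsilon$ has covariance $R^{-1}$, so the contribution of the transient to $U_N$ is also $O_P(1)$. Its contribution to $\sum_k a_k\psi_k$ is $O_P(s_0)$. We may thus replace $\psi_k$ by $Y(z_k)$.

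Now $Y=\mathcal Mw$, where $\mathcal M$ is the bounded operator that multiplies the mode $\xi$ by $G(v\cdot\xi)$, with $G(\omega)=(i\omega I-D)^{-1}$. Fact 2 gives $Y(z)-\sum_k a_kY(z_k)=O_P(s_0)$. This proves the last limit of Lemma 3.

*The precision.* For a real nonzero $n\times n$ matrix $C$, the variable $\|CY\|_R^2$ is the quadratic form of $\mathcal M^*C^\top\Pi C\mathcal M$. By Lemmas 1 and 2 and Parseval's identity, its mean is
$$
\sum_\xi\rho_\xi\|CG(v\cdot\xi)\|_F^2+o(1)=T_N\operatorname{tr}(C\Gamma C^\top)+o(T_N). \tag{18}
$$
The operator is positive semidefinite with bounded norm, so the variance is $O(T_N)$. Hence $P_N/T_N\to\Gamma$.

*The cross term.* Let $Z_N=\operatorname{tr}\langle w+\varepsilon,CY\rangle$ and $Q=\Pi C\mathcal M$. By Lemma 1 and the symmetry $\xi\mapsto-\xi$,
$$
\mathbb EZ_N=\operatorname{tr}Q=\sum_\xi\rho_\xi\operatorname{tr}\big(C\operatorname{Re}G(v\cdot\xi)\big)+o(1)=\operatorname{tr}\big(m_N(D)C^\top\big)+o(1).
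$$
The part of $Z_N$ that contains $\varepsilon$ is uncorrelated with the rest. Since $\sigma^2\mathsf E^*R^2\mathsf E=\Pi-\Pi^2$, its variance is $\operatorname{tr}(\mathcal M^*C^\top(\Pi-\Pi^2)C\mathcal M)$. Adding the variance from Fact 3 gives
$$
\operatorname{Var}Z_N=\mathbb E\|CY\|_R^2+\operatorname{tr}Q^2 .
$$
By Lemma 1,
$$
\operatorname{tr}Q^2=\sum_\xi\rho_\xi^2\operatorname{tr}\big[(CG(v\cdot\xi))^2\big]+o(1).
$$
The function $\operatorname{tr}[(CG(\omega))^2]$ is holomorphic in the closed lower half-plane and is $O(|\omega|^{-2})$. Its integral over $\mathbb R$ is therefore zero. By Lemma 2 and (18),
$$
\operatorname{Var}Z_N/T_N\to\operatorname{tr}(C\Gamma C^\top).
$$

As a quadratic form in the coordinates of $w$ and $\varepsilon/\sigma$, the variable $Z_N$ has operator norm at most $\|C\mathcal M\|$. So $Z_N-\mathbb EZ_N$ is a weighted sum of independent centered $\chi_1^2$ variables, with bounded weights and diverging variance. Lyapunov's theorem gives asymptotic normality. The Cramér–Wold device then gives the limit in Lemma 4.

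Setting finitely many coordinates to zero changes the centered form by a variable of bounded variance. The limit is therefore independent of any finite set of coordinates. By approximation, it is independent of every fixed random variable, which proves mixing.

Finally, Fourier inversion gives $\int\operatorname{Re}G=\pi I$. By Lemma 2, $m_N(D)/T_N\to I/2$, and hence $U_N/T_N\to I/2$. ∎

## Appendix D: Proof of Lemma 3 in Case (N)

Put $q=\nu+d/2$ and $\Omega=N^{1/(2q)}$. Then $\mathcal H$ is the Sobolev space $H^q(\mathbb T^d)$, and
$$
T_N\asymp\Omega^{d-1},\qquad \operatorname{tr}\Pi=O(\Omega^d),\qquad s_0=O(\Omega^{-\nu}).
$$
Since $d\ge3$ and $\nu>\max\{5,d/2\}$, we can fix $\nu'<\nu$ with
$$
\nu'>\frac d2,\qquad \frac65\nu'-\nu>1,\qquad \frac35(q-\nu')<\frac{d-1}2. \tag{19}
$$
The idea is to linearize the response in the high-frequency part of $w$.

*Step 1: Regularity.* For a cutoff $L\ge1$, split $w=w_L+w_H$ into the frequencies $|\xi|\le L$ and $|\xi|>L$. The two parts are independent. A block of frequencies of size $2^j$ has pointwise variance $O(2^{-2j\nu})$ and expected supremum $O(2^{-j\nu}\sqrt{j+1})$. Summing the blocks and using Bernstein's inequality gives, for each $j\ge0$,
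$$
\|w_H\|_\infty=O_P(L^{-\nu'}),\qquad \|\partial^jw_L\|_\infty=O_P(L^{(j-\nu')_+}).
$$

Define $Y_L,\Phi_L,J_L$ with $w_L$ in place of $w$, and put $\chi_L(z,t)=J_L(z)\Phi_L(z,t)$. A $z$-derivative of $Y_L$ of order $j\ge1$ solves the exponentially stable linearized equation. Its forcing consists of $\partial^jw_L$ and of products of lower derivatives of $Y_L$, of total order at most $j$, with $O_P(1)$ coefficients. Since
$$
\sum_i(j_i-\nu')_+\le\Big(\sum_ij_i-\nu'\Big)_+,
$$
induction gives $\|\partial^jY_L\|_\infty=O_P(L^{(j-\nu')_+})$. To justify the differentiation, apply these bounds to solutions started from zero at time $-T$, and let $T\to\infty$.

We also have $\partial_t\Phi_L(z,t)=\Phi_L(z,t)\,\partial_yb(z-vt,Y_L(z-vt))$. Variation of constants and the same induction give
$$
\|\partial_z^j\chi_L(\cdot,t)\|_\infty+\|\partial_z^j\partial_t\chi_L(\cdot,t)\|_\infty\le O_P(L^{(j-\nu')_+})\,e^{-\lambda t/2}, \tag{20}
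$$
and $\|\partial_t^2\chi_L(\cdot,t)\|_\infty\le O_P(1)e^{-\lambda t/2}$. The random constants do not depend on $t$.

Put $\psi^{(0)}(z)=\psi(z,Y_L(z))$. Interpolation between the orders $\lfloor q\rfloor$ and $\lceil q\rceil$, both larger than $\nu'$, yields
$$
\|\psi^{(0)}\|_{\mathcal H}+\|w_L\|_{\mathcal H}=O_P(L^{q-\nu'}). \tag{21}
$$
The $\mathcal H$-norms of $\chi_L(\cdot,t)$ and $\partial_t\chi_L(\cdot,t)$ obey the same bound with an extra factor $e^{-\lambda t/2}$.

*Step 2: The last limit.* Take $L=\Omega$. By contraction, $\|Y-Y_L\|_\infty\le C\|w_H\|_\infty$. By Fact 2, the error $\sum_ka_k\psi_k-\psi(z,Y(z))$ has norm at most
$$
s_0\|\psi^{(0)}\|_{\mathcal H}+C\big(1+\sqrt N s_0/\sigma\big)\|w_H\|_\infty+O_P(s_0)=O_P(\Omega^{d/2-\nu'}).
$$
The term $O_P(s_0)$ accounts for the transient. By (19), the bound tends to zero.

*Step 3: Linearization.* From now on $L=\Omega^{3/5}$. Write $\psi_k=\psi^{(0)}(z_k)+\psi^{(1)}(z_k)+\psi^{(2)}_k$, where
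$$
\psi^{(1)}=\mathcal Mw,\qquad (\mathcal Mf)(z)=\int_0^\infty\chi_L(z,t)f_H(z-vt)\,dt .
$$
By Taylor's theorem and contraction, $\psi^{(2)}$ is a sequence of uniform size $O(\|w_H\|_\infty^2)$ plus a square-summable transient. Fact 1, (19) and (21) give
$$
\|\psi^{(2)}\|_R=o_P(\Omega^{d/2-1}),\qquad \|\psi^{(0)}\|_R+\|w_L\|_R=o_P(T_N^{1/2}). \tag{22}
$$
We use the Sobolev product inequality
$$
\|ff'\|_{H^q}\le C\big(\|f\|_\infty\|f'\|_{H^q}+\|f\|_{H^q}\|f'\|_\infty\big)
$$
and the bound $\|f_H\|_\infty\le CL^{-\nu}\|f\|_{H^q}$. With Step 1, they show that the operator norm of $\mathcal M$ is $O_P(1+L^{d/2-\nu'})=O_P(1)$.

*Step 4: The main terms.* Define
$$
G_L(z,\omega)=\int_0^\infty\chi_L(z,t)e^{-i\omega t}dt,
$$
and define $G$ in the same way from $J\Phi$. Since $|\chi_L-J\Phi|\le C(1+t)e^{-\lambda t}\|w_H\|_\infty$, we have $G_L\to G$ uniformly, in probability. Integration by parts and Step 1 give
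$$
\|G_L(\cdot,\omega)\|_{H^1}\le\frac{O_P(1)}{1+|\omega|},\qquad \|G_L(\cdot,\omega)\|_{H^q}\le\frac{O_P(L^{q-\nu'})}{1+|\omega|},\qquad |\operatorname{Re}G_L|\le\frac{O_P(1)}{1+\omega^2}. \tag{23}
$$

Condition on $w_L$, which fixes $\mathcal M$. The entries of $\langle w_H,\psi^{(1)}\rangle$ and $\langle\psi^{(1)},\psi^{(1)}\rangle$ are then Gaussian quadratic forms. Their conditional variances are $O_P(\operatorname{tr}\Pi)=o_P(T_N^2)$, because $d\ge3$. It remains to compute their conditional means. By Lemma 1, we may replace $\Pi$ by $\rho$ at a cost of $o_P(1)$.

For $|\eta|>L$, the diagonal block of $\mathcal M$ at $\eta$ is the torus average $\bar G_L(v\cdot\eta)$. The first mean is therefore
$$
\sum_{|\eta|>L}\rho_\eta\operatorname{Re}\bar G_L(v\cdot\eta)^\top+o_P(1)=\tfrac12T_N\bar J^\top+o_P(T_N).
$$
Here we used $L^d=o(T_N)$, Lemma 2, and the inversion formula $\int\operatorname{Re}G(z,\omega)\,d\omega=\pi J(z)$.

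Let $\hat G_L(\xi,\omega)$ be the Fourier coefficients of $G_L$ in $z$. For a fixed vector $c$, the conditional mean of $c^\top\langle\psi^{(1)},\psi^{(1)}\rangle c$ is, up to $o_P(1)$,
$$
\sum_{|\eta|>L}\rho_\eta\sum_\xi\frac{S_\eta+\sigma^2/N}{S_{\eta+\xi}+\sigma^2/N}\,\big|c^\top\hat G_L(\xi,v\cdot\eta)\big|^2 .
$$
The fraction lies between $1$ and $S_\eta/S_{\eta+\xi}$. It therefore differs from $1$ by at most $C\big(|\xi|/L+(|\xi|/L)^{2q}\big)$. By (23) and Lemma 2, replacing it by $1$ changes the sum by $o_P(T_N)$. Parseval's identity in $z$, Lemma 2, and Parseval's identity in $\omega$ then give $T_Nc^\top P_\infty c+o_P(T_N)$.

*Step 5: The remaining terms.* By Step 4, (22) and the Cauchy–Schwarz inequality, $P_N/T_N\to P_\infty$. Next,
$$
U_N-\langle w_H,\psi^{(1)}\rangle=\langle\varepsilon,\psi\rangle+\langle w_H,\psi^{(0)}\rangle+\langle w_L,\psi^{(0)}+\psi^{(1)}\rangle+\langle w,\psi^{(2)}\rangle .
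$$
Given $w$, the entries of the first term are centered Gaussian with variance at most $\|\psi\|_R^2=O_P(T_N)$. Given $w_L$, those of the second are centered Gaussian with variance at most $\|\psi^{(0)}\|_R^2$. The third term is $o_P(T_N)$ by (22). So is the fourth, since $\mathbb E\|w\|_R^2=n\operatorname{tr}\Pi=O(\Omega^d)$. Hence $U_N/T_N\to\frac12\bar J^\top$. ∎

## Appendix E: Proof of Proposition 4

Put $F'=F-[V\ \ 0]$.

*Step 1: A uniqueness property.* We show that, almost surely, the only $\phi\in\mathcal H^{n+1}$ with
$$
\det\begin{bmatrix}\phi^\top\\F'\end{bmatrix}\equiv0 \tag{24}
$$
is $\phi=0$. The use of Jensen's inequality below follows the idea of Lyons and Zhai [17].

It suffices to prove that $\phi$ vanishes on each line of a countable family with dense union. Parametrize one such line by $t$, in units of $\ell$. On it, the RKHS consists of the functions $e^{-t^2/2}\sum_jc_jt^j/\sqrt{j!}$ with $c\in\ell^2$. So $e^{t^2/2}\phi$ extends to an entire function $\boldsymbol\phi$ with
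$$
\int_{\mathbb C}|\boldsymbol\phi(t)|^2e^{-|t|^2}\,d\mathrm{Area}(t)<\infty. \tag{25}
$$
Similarly, $e^{t^2/2}F'$ extends to $\mathbf F(t)=\sum_j\Xi_jt^j/\sqrt{j!}$. After constant invertible changes of row and column coordinates, all entries of all $\Xi_j$ are independent Gaussians of variance one.

Almost surely, $\mathbf F(t)$ has rank $n$ for every $t\in\mathbb C$. Indeed, suppose that its leading $(j-1)\times j$ block has full rank everywhere, which is vacuous for $j=1$. The leading $j\times j$ block then has corank at most one. It is singular at only countably many points, since it is almost surely invertible at $t=0$. At each such point, a left null vector almost surely does not annihilate the next column, which is independent of the block. So the leading $j\times(j+1)$ block has full rank everywhere, and the claim follows by induction.

By (24) and Cramer's rule, $\boldsymbol\phi^\top=\alpha^\top\mathbf F$ for an entire vector function $\alpha$. Suppose that $\alpha\not\equiv0$. By subharmonicity, the means of $\log|\alpha|$ over centered circles of radius at least one are bounded below.

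Let $\varsigma(t)$ be the least singular value of the leading $n\times n$ block of $e^{-|t|^2/2}\mathbf F(t)$. It is at least $n^{-1/2}$ times the least distance from a row to the span of the others. Given the other rows, that distance dominates the modulus of a complex Gaussian variable of total variance one. Hence $\mathbb P(\varsigma(t)\le\epsilon)\le C\epsilon$, uniformly in $t$.

Let $W_j$ be the average of $\max\{0,-\log\varsigma\}$ over the annulus $j\le|t|\le j+1$. Then $\sup_j\mathbb EW_j<\infty$, so $\liminf_jW_j<\infty$ almost surely by Fatou's lemma. Since $|\boldsymbol\phi|e^{-|t|^2/2}\ge|\alpha|\varsigma$, Jensen's inequality shows that this annulus contributes at least $ce^{-2W_j}$ to (25), with $c>0$ independent of $j\ge1$. The integral diverges, which is a contradiction. The exceptional events do not depend on $\phi$.

*Step 2: The variance.* Fix $x$ and $e\in\mathbb R^{n+1}$, and put $s_N^2=e^\top B_N(x,x)e$. With the RKHS norm of the kernel $\kappa B$,
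$$
s_N=\max\Big\{\phi(x)^\top e:\ \|\phi\|^2+\sigma^{-2}\sum_{k\le N}\big(\phi(x_k)^\top\underline u_k\big)^2\le1\Big\}.
$$
The sequence $s_N$ is nonincreasing. A weak limit point $\phi$ of the maximizers satisfies $\phi(x)^\top e=\lim s_N$ and $\sum_k(\phi(x_k)^\top\underline u_k)^2\le\sigma^2$.

For any $x'$ in the given open set, choose a subsequence with $x_k\to x'$ and $u_k\to u'$. Then $\phi(x')^\top\underline u'=0$ and $F'(x')\underline u'=0$, while $\underline u'\ne0$. So the determinant in (24) vanishes on an open set, and by analyticity it vanishes everywhere. Step 1 gives $\phi=0$, and hence $s_N\to0$.

*Step 3: The mean.* Let $a_k$ be the regression weights for $F(x)e$, and put $M'=M_0-[V\ \ 0]$. Then
$$
M_N(x)e-[V(x)\ \ 0]e=\Big(M'(x)e-\sum_ka_kM'(x_k)\underline u_k\Big)+\sum_ka_kF'(x_k)\underline u_k+\sum_ka_k\varepsilon_k .
$$
As in Fact 2, the residual functional has norm at most $s_N$, and $|a|\le s_N/\sigma$. The first term is $O(s_N)$ because the entries of $M'$ lie in $\mathcal H$. The second is $O(s_N)$ by square summability. The third has covariance at most $s_N^2A$, because the weights do not depend on the noise. ∎
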